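# Quickest Detection of Growing Dynamic Anomalies That See the Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

An anomaly moves through a network of $L$ Gaussian sensors, grows in size, and adds $\mu$ to the reading of each sensor it occupies. Existing worst-path theory fixes the path before the noise is drawn. We ask what happens when the anomaly picks its sensors using side information that has correlation $r$ with the noise. For $r=1$ we find the least favorable distribution exactly, for every network size and anomaly size. Its likelihood ratio is a quotient of lattice theta functions. The resulting CuSum test is exactly minimax, and its weighted dynamic version is asymptotically optimal for each growth schedule. In large networks a very small correlation already matters. If $r\sqrt{\log L}\to\infty$, the delay of the mixture test designed for $r=0$ becomes almost linear in the false alarm constraint, while the optimal delay remains logarithmic. We also give a closed form for the optimal detection rate across the transition, which occurs at $r\asymp(\log L)^{-1/2}$.

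## 1. Introduction

In quickest change detection (QCD), a stopping rule must react to a change in the law of a data stream while rarely raising false alarms. For known pre- and post-change laws, the CuSum test minimizes Lorden's worst-case delay [1] under a constraint on the mean time to false alarm (MTFA) [2]. For changes that pass through transient phases of unknown duration, the weighted dynamic CuSum (WD-CuSum) test is asymptotically optimal [3].

Rovatsos, Veeravalli, Towsley and Swami [4] studied an anomaly that moves through a sensor network while it grows. They measured delay along the worst deterministic path, and proved that WD-CuSum is asymptotically optimal when its likelihood ratios are averaged over the possible locations. For an anomaly of constant size, the corresponding mixture CuSum is exactly optimal [5]. Heterogeneous sensors are treated in [5, 6]. In all of these works the path is independent of the noise.

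Perturbations that depend on the noise have been studied for a single Gaussian sample. Mendelson, Paouris and Vershynin [7] estimated the detectability radius of highly symmetric perturbation sets. Smirnov [8] found asymptotic thresholds for perturbations with entries in $\{0,\pm a\}$, using a periodic test and a coordinatewise attack built from Jacobi theta functions; see also Huang [9]. A Gaussian-preserving walk of this kind appears earlier in the work of Liu, Sah and Sawhney [10]. We borrow from [8, 10] the idea of conditioning on the residues of the data modulo the shift. Our anomaly, however, must raise exactly $k$ distinct coordinates, so it cannot treat the coordinates independently, and we seek an exact optimum.

In this work we let the anomaly of [4] look at the noise before it moves. Whatever it does, it preserves every residue modulo $\mu$ and raises the sum of the readings by $k\mu$. Our main finding is that an anomaly which sees the noise can conceal everything else. The proof uses a periodic strengthening, for discrete Gaussians, of Efron's monotonicity theorem [11], and it leads to an exactly minimax test (Theorem 1). Least favorable distributions are a classical tool [12, 13]; the new step is to identify one for this problem. We then treat partial side information. We obtain an asymptotically optimal test (Theorem 2), show that the mixture test breaks down (Theorem 3), and compute the optimal rate in large networks (Theorem 4).

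## 2. Problem Model

We use the Gaussian mean-shift model simulated in [4]. Let $\varphi$ and $\Phi$ be the standard normal pdf and cdf, let $g(\mathbf x)=\prod_{\ell=1}^L\varphi(x_\ell)$, and let $\lambda_c(z)=e^{cz-c^2/2}$. Fix $\mu>0$ and $1\le m\le n\le L$. At time $t$ the decision maker observes

$$\mathbf X[t]=\mathbf Z[t]+\mu\mathbf 1_{S[t]},$$

where the noise vectors $\mathbf Z[t]$ are i.i.d. with pdf $g$, and $S[t]\subseteq[L]=\{1,\dots,L\}$ is the set of occupied sensors.

Before the changepoint $\nu$, the set $S[t]$ is empty. For $t\ge\nu$ its size is $k_{\mathbf d}(t-\nu+1)$. The schedule $k_{\mathbf d}$ takes the value $m+i-1$ for $d_i\in\{0,1,\dots,\infty\}$ consecutive instants, $i=1,\dots,n-m$, and then stays at $n$. Both $\nu$ and $\mathbf d$ are unknown.

The anomaly receives the side information

$$\mathbf V[t]=r\mathbf Z[t]+\sqrt{1-r^2}\,\mathbf Z'[t],\qquad r\in[0,1],$$

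where $\mathbf Z'$ is an independent copy of the noise process. A *strategy* chooses $S[t]$ using $\mathbf V[t]$, everything that happened before time $t$, and private randomness. The decision maker knows $r$ but does not see $\mathbf V$.

Stopping rules may be randomized. Thus $\mathcal F_t$ is generated by the first $t$ observations and by one independent uniform variable for each of these instants. Define

$$\mathrm{WADD}^r_{\mathbf d}(\tau)=\sup_{\text{strategies}}\ \sup_{\nu\ge1}\ \operatorname{ess\,sup}\ \mathbb E_{\nu,\mathbf d}\big[(\tau-\nu+1)^+\mid\mathcal F_{\nu-1}\big].$$

The goal is to minimize this delay over $\mathcal C_\gamma=\{\tau:\mathbb E_\infty\tau\ge\gamma\}$, where $\mathbb E_\infty$ refers to the absence of an anomaly.

A *selection rule* of size $k$ is a Markov kernel that produces a $k$-subset $S$ from one vector $\mathbf V$. Let $\mathcal P_k(r)$ be the convex set of resulting pdfs of $\mathbf Z+\mu\mathbf 1_S$. With $D$ denoting Kullback–Leibler divergence, set

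$$J_k(r)=\min_{p\in\mathcal P_k(r)}D(p\|g).\tag{1}$$

The minimum is attained (Lemma 3 in the Appendix). We call the minimizer $q_k$ and write $\Lambda_k=q_k/g$.

Since the anomaly can add noise to $\mathbf V$, the number $J_k(r)$ is nonincreasing in $r$. The sum of the readings always has law $\mathcal N(k\mu,L)$, so $J_k(r)\ge k^2\mu^2/(2L)$. For $r=0$, convexity and symmetry show that $\Lambda_k$ is the mixture likelihood ratio of [4]:

$$M_k(\mathbf x)=\binom Lk^{-1}\sum_{|A|=k}\ \prod_{\ell\in A}\lambda_\mu(x_\ell).$$

We also use the transient model in which the observations are independent, with pdf $g$ before $\nu$ and pdf $q_{k_{\mathbf d}(t-\nu+1)}$ at $t\ge\nu$. Its Lorden delay is denoted by $\overline{\mathrm{WADD}}_{\mathbf d}(\tau)$.

## 3. Theta-WD-CuSum Algorithm

For $s\in\mathbb Z$, define the theta function $\Theta_s$ and the ratio $\Lambda_k^\Theta$ by

$$\Theta_s(\mathbf x)=\sum_{\mathbf j\in\mathbb Z^L:\ \sum_\ell j_\ell=s}g(\mathbf x+\mu\mathbf j),\qquad \Lambda_k^\Theta(\mathbf x)=\frac{\Theta_{-k}(\mathbf x)}{\Theta_0(\mathbf x)}.\tag{2}$$

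The sequence $s\mapsto\Theta_s(\mathbf x)$ is the convolution of the $L$ rapidly decaying sequences $j\mapsto\varphi(x_\ell+\mu j)$. One convolution therefore gives the ratios for all $k$. Convolution preserves log-concavity, so this sequence is log-concave. Moreover,

$$\Theta_s(\mathbf x+\mu\mathbf j)=\Theta_{s+\sum_\ell j_\ell}(\mathbf x),\qquad\mathbf j\in\mathbb Z^L.\tag{3}$$

The *coset* of $\mathbf x$ is $\{\mathbf x+\mu\mathbf j:\mathbf j\in\mathbb Z^L,\ \sum_\ell j_\ell=0\}$. It records the residues modulo $\mu$ and the sum of the coordinates. By (3), $\Lambda^\Theta_k$ is constant on cosets. The coset of $\mathbf Z+\mu\mathbf 1_S$ depends on $S$ only through $|S|$. Hence the choice of sensors has no effect on the value of (2).

The *theta-CuSum* test with threshold $b>0$ is

$$\tau_C=\inf\{t:W[t]\ge b\},\qquad W[t]=(W[t-1])^++\log\Lambda_m^\Theta(\mathbf X[t]),\quad W[0]=0.$$

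To adapt to the growth, we insert the ratios $\Lambda_k$ of (1) into the recursion of [3]. For $m\le k\le n$ and $b>1$, let

$$\Omega^{(k)}[t]=\max_{m-1\le j\le k}\Big(\Omega^{(j)}[t-1]+\sum_{i=j}^{k-1}\log\rho_i\Big)+\log\Lambda_k(\mathbf X[t])+\log(1-\rho_k).\tag{4}$$

Here $\Omega^{(m-1)}\equiv0$ and $\Omega^{(k)}[0]=-\infty$. The weights are $\rho_{m-1}=1$, $\rho_n=0$, and $\rho_i=1/b$ otherwise. The stopping time is

$$\tau^*=\inf\Big\{t:\max_{m\le k\le n}\Omega^{(k)}[t]\ge b\Big\}.$$

We will show that $\Lambda_k=\Lambda_k^\Theta$ when $r=1$. In that case we call $\tau^*$ the *theta-WD-CuSum* test.

## 4. Main Results

We begin with the coupling that tells the anomaly where to go. For $\mathbf u\in\mathbb R^L$, let $P_s$ be the law on $\{\mathbf j\in\mathbb Z^L:\sum_\ell j_\ell=s\}$ with masses $g(\mathbf u+\mu\mathbf j)/\Theta_s(\mathbf u)$. Efron's theorem [11] says that $P_s$ is stochastically increasing in $s$. This alone is insufficient, because a monotone coupling of $P_s$ and $P_{s+k}$ may raise the same coordinate twice. The following periodicity rules that out.

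**Lemma 1.** *There are random vectors $\mathbf N^{(s)}\sim P_s$, $s\in\mathbb Z$, constructed measurably from $\mathbf u$ and independent uniform variables, such that*

$$\mathbf N^{(s)}\le\mathbf N^{(s+1)}\ \text{coordinatewise},\qquad\mathbf N^{(s+L)}=\mathbf N^{(s)}+\mathbf 1_{[L]}.\tag{5}$$

*Proof.* We use induction on $L$. For $L=1$, take $N^{(s)}=s$.

Let $L\ge2$, put $w_\ell(j)=\varphi(u_\ell+\mu j)$, and let $B=w_2*\dots*w_L$. Under $P_s$, the first coordinate has masses proportional to $w_1(j)B(s-j)$. Since $B$ is log-concave, $B(s+1-j)/B(s-j)$ is nondecreasing in $j$. This marginal law is therefore stochastically increasing in $s$.

Next, we have

$$g(\mathbf x+\mu\mathbf 1_{[L]})=g(\mathbf x)\exp\Big(-\mu\sum_\ell x_\ell-L\mu^2/2\Big).$$

At $\mathbf x=\mathbf u+\mu\mathbf j$, the last factor depends on $\mathbf j$ only through its sum. Hence $P_{s+L}$ is the translate of $P_s$ by $\mathbf 1_{[L]}$.

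Let $Y_s$ be the quantile function of the first marginal of $P_s$, evaluated at one uniform variable shared by all $s$. The two preceding facts give $Y_s\le Y_{s+1}$ and $Y_{s+L}=Y_s+1$. In particular, $Y_{s+1}-Y_s\in\{0,1\}$. Thus $T_s=s-Y_s$ is nondecreasing and satisfies $T_{s+L}=T_s+L-1$.

Take an independent family $\widetilde{\mathbf N}^{(s)}$ for the last $L-1$ coordinates from the induction hypothesis. Then $\mathbf N^{(s)}=(Y_s,\widetilde{\mathbf N}^{(T_s)})$ has law $P_s$ and satisfies (5). ∎

The coupling yields a single ordering of the sensors that is least favorable for all anomaly sizes at once.

**Lemma 2.** *Given $\mathbf Z\sim g$, one can draw sets $S_1\subset\dots\subset S_L$ with $|S_k|=k$ such that $\mathbf Z+\mu\mathbf 1_{S_k}$ has pdf $g\Lambda_k^\Theta$ for every $k$. For $r=1$, this pdf is the minimizer $q_k$ in (1).*

*Proof.* Write a standard Gaussian vector as $\mathbf U+\mu\mathbf N$, with $\mathbf U\in[0,\mu)^L$ and $\mathbf N\in\mathbb Z^L$, and let $\Sigma=\sum_\ell N_\ell$. The pair $(\mathbf U,\Sigma)$ has density $\Theta_s(\mathbf u)$. Given $(\mathbf U,\Sigma)=(\mathbf u,s)$, the vector $\mathbf N$ has law $P_s$. We may therefore realize $\mathbf Z$ as $\mathbf U+\mu\mathbf N^{(\Sigma)}$, with the uniform variables of Lemma 1 independent of $(\mathbf U,\Sigma)$.

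By (5), for $1\le k\le L$ the vector $\mathbf N^{(\Sigma+k)}-\mathbf N^{(\Sigma)}$ has entries in $\{0,1\}$ and sum $k$. Call it $\mathbf 1_{S_k}$. These sets are nested, and the anomaly can draw them from their conditional law given $\mathbf Z$.

Consider $\mathbf x=\mathbf u+\mu\mathbf j$ with $\sum_\ell j_\ell=s$. By (3), the density of $\mathbf U+\mu\mathbf N^{(\Sigma+k)}$ at $\mathbf x$ is

$$\Theta_{s-k}(\mathbf u)\,\frac{g(\mathbf x)}{\Theta_s(\mathbf u)}=g(\mathbf x)\Lambda_k^\Theta(\mathbf x).$$

Finally, $\log\Lambda_k^\Theta$ has the same law under every $p\in\mathcal P_k(1)$. It is integrable, because each $\Theta_s$ is bounded above and dominates each of its Gaussian terms. Hence

$$D(p\|g)=D(p\|g\Lambda_k^\Theta)+D(g\Lambda_k^\Theta\|g),$$

which proves the last claim. ∎

We can now solve the case $r=1$ without any asymptotics.

**Theorem 1.** *Let $r=1$.*

*i) For every $\gamma$ and $\mathbf d$,*

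$$\inf_{\tau\in\mathcal C_\gamma}\mathrm{WADD}^1_{\mathbf d}(\tau)=\inf_{\tau\in\mathcal C_\gamma}\overline{\mathrm{WADD}}_{\mathbf d}(\tau).$$

*ii) Let $b>0$ and $\gamma=\mathbb E_\infty\tau_C$. Then $\tau_C$ minimizes $\sup_{\mathbf d}\mathrm{WADD}^1_{\mathbf d}$ over $\mathcal C_\gamma$. In particular, it is exactly optimal for an anomaly of constant size.*

*Both statements remain true if the anomaly knows the entire noise sequence in advance.*

*Proof.* i) If the anomaly applies Lemma 2 independently at each instant, the observations follow the transient model. Hence $\mathrm{WADD}^1_{\mathbf d}(\tau)\ge\overline{\mathrm{WADD}}_{\mathbf d}(\tau)$ for every $\tau$.

Conversely, let the decision maker replace $\mathbf X[t]$ by a point $\widetilde{\mathbf X}[t]$ of its coset, drawn with probability proportional to $g$. The draw uses only the coset and a fresh uniform variable. Then $\widetilde{\mathbf X}[t]$ is a function of $\mathbf Z[t]$, $|S[t]|$ and that variable, whatever the anomaly knows.

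This resampling preserves both $g$ and $g\Lambda_k^\Theta$. So $\widetilde{\mathbf X}$ follows the transient model under the strategy of Lemma 2, and therefore under every strategy. Its values from time $\nu$ on are independent of $\mathcal F_{\nu-1}$. Applying $\tau$ to $\widetilde{\mathbf X}$ thus gives a rule with the same MTFA and with worst-case delay $\overline{\mathrm{WADD}}_{\mathbf d}(\tau)$.

ii) For the constant schedule $k_{\mathbf d}\equiv m$, the transient model is the i.i.d. model with likelihood ratio $\Lambda_m^\Theta$. This ratio is real-analytic and nonconstant, so its law has no atoms. By [2], $\tau_C$ minimizes Lorden's delay in that model over $\mathcal C_\gamma$. Call the minimum $\Delta^*$. By i), every $\tau\in\mathcal C_\gamma$ has $\sup_{\mathbf d}\mathrm{WADD}^1_{\mathbf d}(\tau)\ge\Delta^*$.

By (3) and log-concavity, $\Lambda_m^\Theta(\mathbf Z+\mu\mathbf 1_S)\ge\Lambda_m^\Theta(\mathbf Z+\mu\mathbf 1_{[m]})$ whenever $|S|\ge m$. The CuSum statistic is monotone in its increments. So the delay of $\tau_C$ is at most $\Delta^*$ for every schedule and every choice of sensors. ∎

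Lemma 2 also solves the single-sample problem of [7, 8] exactly for the perturbation set $\{\mu\mathbf 1_A:|A|=k\}$. For every Borel acceptance region $E$, it gives

$$\mathbb P\big(\mathbf Z+\mu\mathbf 1_A\in E\text{ for some }A\text{ with }|A|=k\big)\ge\int_E g\Lambda_k^\Theta,$$

with equality when $E$ is a union of cosets. By the Neyman–Pearson lemma, a sublevel set of $\Lambda_k^\Theta$ minimizes the left side among all regions of the same Gaussian measure.

The remaining theorems are proved in the Appendix. The next one shows that the numbers $J_k(r)$ govern the delay for each individual schedule. Its proof combines the standard methods of [3, 14, 15]. Define

$$t_{\mathbf d}(\gamma)=\min\Big\{t:\sum_{j=1}^tJ_{k_{\mathbf d}(j)}(r)\ge\log\gamma\Big\}.$$

**Theorem 2.** *Fix $L$ and $r\in[0,1]$, and let $b=\log(2\gamma)$. Then $\tau^*\in\mathcal C_\gamma$. As $\gamma\to\infty$, uniformly in $\mathbf d$,*

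$$\mathrm{WADD}^r_{\mathbf d}(\tau^*)\sim\inf_{\tau\in\mathcal C_\gamma}\mathrm{WADD}^r_{\mathbf d}(\tau)\sim t_{\mathbf d}(\gamma).$$

The optimal delay is thus of order $\log\gamma$ for every $r$. The mixture test behaves very differently. To defeat it, the anomaly only needs to occupy the sensors with the smallest side information.

**Theorem 3.** *Fix $\mu,m,n$ and $\varepsilon\in(0,1)$, and let $r=r_L$ satisfy $r_L\sqrt{\log L}\to\infty$. Let $\tau_W$ be the mixture-WD-CuSum test of [4] with threshold $\log\gamma$. For every sufficiently large $L$ there is $\gamma_0$ such that*

$$\mathrm{WADD}^r_{\mathbf d}(\tau_W)\ge\gamma^{1-\varepsilon}$$

*for all $\gamma\ge\gamma_0$, all $\mathbf d$, and all choices of the weights.*

Finally, we compute how much of the loss is unavoidable.

**Theorem 4.** *Fix $\mu$ and $k$, and let $L\to\infty$.*

*i) Suppose that $r_L\to0$ and $r_L\sqrt{2\log L}\to\alpha\in[0,\infty]$. With $a=\min\{\alpha,\mu/2\}$,*

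$$\frac{2L}{k^2}J_k(r_L)\to C(a):=e^{(\mu-a)^2}+e^{a^2}-2e^{-a(\mu-a)}.$$

*ii) Let $\sigma^2=\mathbb E\operatorname{Var}(Z\mid Z\bmod\mu)$, where $Z\sim\mathcal N(0,1)$. Then*

$$\frac{2L}{k^2}J_k(1)\to\frac{\mu^2}{\sigma^2}.$$

## 5. Numerical Example and Discussion

By Theorems 2 and 4, the optimal delay for constant size $k$ in a large network is approximately $2L\log\gamma/(k^2C)$, where $\gamma\to\infty$ first and $C$ is given below.

| Side information | $C$ | Order as $\mu\to\infty$ | Value at $\mu=1$ |
|---|---|---|---|
| $r=0$ | $e^{\mu^2}-1$ | $e^{\mu^2}$ | $1.718$ |
| $r\to0$ with $r\ge\mu/\sqrt{8\log L}$ | $4\sinh(\mu^2/4)$ | $e^{\mu^2/4}$ | $1.010$ |
| $r=1$ | $\mu^2/\sigma^2$ | $\mu e^{\mu^2/8}$ | between $1$ and $1.011$ |

The order in the last row is verified in Section 6.4. For fixed $r>0$, monotonicity in $r$ places all limit points of $2LJ_k(r)/k^2$ between the last two rows. At $\mu=1$, a vanishing correlation thus raises the optimal delay by about 70%, and complete knowledge of the noise adds at most a further 1.1%.

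A simpler detector keeps only the sum of the readings. This is the naive CuSum used as a baseline in [5], and its information number is $k^2\mu^2/(2L)$. Put $E_c=(\sum_{j\in\mathbb Z}e^{-c\pi^2j^2/\mu^2})^L-1$. We show in Section 6.4 that, for $1\le k<L$,

$$0<J_k(1)-\frac{k^2\mu^2}{2L}\le\frac{4E_2}{1-E_1},\tag{6}$$

where the upper bound requires $E_1<1$. So the sum is never optimal when $k<L$, and for large $\mu$ and $L$ it loses a factor of order $e^{\mu^2/8}/\mu$. For the parameters simulated in [4], namely $\mu=1$ and $L\le10$, the right side of (6) is below $2.2\times10^{-7}$. There the sum attains the optimal rate for $r=1$ to within five parts in a million.

The exact results depend on the Gaussian identity behind the periodicity in Lemma 1. We have not found a closed form for other noise laws, or for fixed $r$ strictly between $0$ and $1$.

## References

[1] G. Lorden, "Procedures for reacting to a change in distribution," *Ann. Math. Statist.*, vol. 42, pp. 1897–1908, 1971.

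[2] G. V. Moustakides, "Optimal stopping times for detecting changes in distributions," *Ann. Statist.*, vol. 14, pp. 1379–1387, 1986.

[3] S. Zou, G. Fellouris, and V. V. Veeravalli, "Quickest change detection under transient dynamics: Theory and asymptotic analysis," *IEEE Trans. Inform. Theory*, 2019; arXiv:1711.02186.

[4] G. Rovatsos, V. V. Veeravalli, D. Towsley, and A. Swami, "Quickest detection of growing dynamic anomalies in networks," arXiv:1910.09151, 2019.

[5] G. Rovatsos, G. V. Moustakides, and V. V. Veeravalli, "Quickest detection of moving anomalies in sensor networks," arXiv:2007.14475, 2020.

[6] G. Rovatsos, V. V. Veeravalli, D. Towsley, and A. Swami, "Quickest detection of anomalies of varying location and size in sensor networks," *IEEE Trans. Aerosp. Electron. Syst.*, 2021.

[7] S. Mendelson, G. Paouris, and R. Vershynin, "Can we spot a fake?," preprint, 2024.

[8] G. Smirnov, "Detecting adversarial attacks on random samples," arXiv:2408.06166, 2024.

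[9] G. Huang, "Focused width in adversarial fake detection: A separation," arXiv:2607.05379, 2026.

[10] Y. P. Liu, A. Sah, and M. Sawhney, "A Gaussian fixed point random walk," arXiv:2104.07009, 2021.

[11] B. Efron, "Increasing properties of Pólya frequency functions," *Ann. Math. Statist.*, vol. 36, pp. 272–279, 1965.

[12] P. J. Huber and V. Strassen, "Minimax tests and the Neyman–Pearson lemma for capacities," *Ann. Statist.*, vol. 1, pp. 251–263, 1973.

[13] J. Unnikrishnan, V. V. Veeravalli, and S. P. Meyn, "Minimax robust quickest change detection," *IEEE Trans. Inform. Theory*, vol. 57, pp. 1604–1614, 2011.

[14] I. Csiszár, "I-divergence geometry of probability distributions and minimization problems," *Ann. Probab.*, vol. 3, pp. 146–158, 1975.

[15] T. L. Lai, "Information bounds and quick detection of parameter changes in stochastic systems," *IEEE Trans. Inform. Theory*, vol. 44, pp. 2917–2929, 1998.

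## 6. Appendix

Throughout, $K$ denotes a finite constant that may change from line to line.

### 6.1. Proof of Theorem 2

**Lemma 3.** *The minimum in (1) is attained. Every $p\in\mathcal P_k(r)$ satisfies $\mathbb E_p\log\Lambda_k\ge J_k(r)$ and $\mathbb E_p(\log\Lambda_k)^2\le K$, with $K$ independent of $p$.*

*Proof.* A selection rule is a family of functions $\kappa_A(\mathbf v)\ge0$ with $\sum_{|A|=k}\kappa_A=1$. It produces the pdf

$$p_\kappa(\mathbf x)=\sum_A g(\mathbf x-\mu\mathbf 1_A)\,\mathbb E[\kappa_A(\mathbf V)\mid\mathbf Z=\mathbf x-\mu\mathbf 1_A].\tag{7}$$

The selection rules form a weak-* compact set in $L^\infty$. For each Borel set $E$, the probability

$$\int_Ep_\kappa=\sum_A\mathbb E\big[\kappa_A(\mathbf V)\,\mathbb P(\mathbf Z+\mu\mathbf 1_A\in E\mid\mathbf V)\big]$$

is weak-* continuous in $\kappa$. Divergence is lower semicontinuous under setwise convergence, so a minimizer exists. It is unique by strict convexity. The Pythagorean inequality for convex sets [14], $D(p\|g)\ge D(p\|q_k)+D(q_k\|g)$, gives the bound on the mean.

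For the second moment, it suffices to show that $|\log\Lambda_k(\mathbf x)|\le K(1+|\mathbf x|^2)$, because $|\mathbf X|\le|\mathbf Z|+\mu\sqrt L$. The upper bound on $\log\Lambda_k$ follows from (7).

For the lower bound with $r<1$, choose $A$ such that the minimizing $\kappa_A$ has positive integral over the unit ball. On that ball, the density of $\mathbf V$ given $\mathbf Z=\mathbf z$ is at least $e^{-K(1+|\mathbf z|^2)}$, so (7) gives the claim. For $r=1$, use $\Theta_{-k}(\mathbf x)\ge g(\mathbf x-\mu\mathbf 1_{[k]})$ and $\Theta_0\le K$. ∎

*Proof of Theorem 2.* Theorem 1 of [3] states that a WD-CuSum test with threshold $b$ has MTFA at least $e^b/2$. Thus $\tau^*\in\mathcal C_\gamma$.

Let $J_-$ and $J_+$ be the smallest and largest of $J_m(r),\dots,J_n(r)$. Both are positive, so $t_{\mathbf d}(\gamma)\asymp b$. Fix $\varepsilon\in(0,1)$. All estimates below are uniform in $\mathbf d$.

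For the upper bound, consider any block of $T$ post-change instants. By (4), the test statistic at the end of the block is at least

$$\sum_{t\text{ in the block}}\log\Lambda_{|S[t]|}(\mathbf X[t])-(n-m)\log b+T\log(1-1/b).$$

Given the whole past, the law of $\mathbf X[t]$ belongs to $\mathcal P_{|S[t]|}(r)$. By Lemma 3, the sum is therefore at least $\sum_tJ_{|S[t]|}(r)$ plus a martingale whose conditional variance is at most $KT$.

Take the first block to have length $T=\lceil(1+\varepsilon)t_{\mathbf d}(\gamma)\rceil$. On this block, $\sum_tJ_{|S[t]|}(r)\ge(1+\varepsilon J_-/J_+)\log\gamma$. By Chebyshev's inequality, the block ends without an alarm with conditional probability $O(1/b)$. In the same way, for large $b$, each later block of length $\lceil2b/J_-\rceil$ produces an alarm with conditional probability at least $1/2$. The delay is thus at most $T+O(1)$.

For the lower bound, let the anomaly use the minimizing selection rules independently over time. Take $\tau\in\mathcal C_\gamma$ and $T=\lfloor(1-\varepsilon)t_{\mathbf d}(\gamma)\rfloor$. There is $\nu$ with $\mathbb P_\infty(\tau\ge\nu)>0$ and

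$$\mathbb P_\infty(\tau<\nu+T\mid\tau\ge\nu)\le T/\gamma,$$

since otherwise summing a geometric series would give $\mathbb E_\infty\tau<\gamma$.

Let $Y$ be the log-likelihood ratio of these $T$ observations. After the change, $Y$ has variance $O(\log\gamma)$ and mean at most $(1-2\eta)\log\gamma$, for some $\eta>0$ and all large $\gamma$. A change of measure gives

$$\mathbb P_{\nu,\mathbf d}(\tau<\nu+T\mid\tau\ge\nu)\le T\gamma^{-\eta}+\mathbb P_{\nu,\mathbf d}\big(Y>(1-\eta)\log\gamma\big)\to0.$$

The delay is therefore at least $(1-o(1))T$. Letting $\varepsilon\to0$ completes the proof. ∎

### 6.2. Proof of Theorem 3

Let the anomaly occupy the $k$ sensors with the smallest $V_\ell$, where $k$ is its current size. Put $\theta=1-\varepsilon/2$. We claim that, for large $L$,

$$\beta:=\max_{m\le j,k\le n}\mathbb E\big[M_j(\mathbf Z+\mu\mathbf 1_S)^\theta\big]<1.\tag{8}$$

Fix $j$ and $k$. Write $M=M_j(\mathbf Z)$ and $\Delta=M_j(\mathbf Z+\mu\mathbf 1_S)-M\ge0$. If $M\ge1/2$, concavity gives $(M+\Delta)^\theta\le M^\theta+2\Delta$. In every case, $(M+\Delta)^\theta\le M^\theta+1+\Delta$. Hence

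$$\mathbb E(M+\Delta)^\theta\le\mathbb EM^\theta+\mathbb P(M<1/2)+2\,\mathbb E\Delta.\tag{9}$$

For the first term, $\mathbb E[M\mid\sum_\ell Z_\ell]$ is the likelihood ratio of $\mathcal N(j\mu,L)$ to $\mathcal N(0,L)$. Jensen's inequality yields

$$\mathbb EM^\theta\le\exp\big(-\theta(1-\theta)j^2\mu^2/(2L)\big).$$

For the second term, expand $\mathbb E(M-1)^4$ as an average over quadruples of $j$-subsets. The terms are bounded, and a term vanishes unless each of its four subsets meets another one. Such quadruples form a fraction $O(L^{-2})$ of the total. Thus $\mathbb P(M<1/2)=O(L^{-2})$.

For the third term, the shift multiplies the summand of $M_j$ indexed by $A$ by

$$e^{\mu^2|A\cap S|}\le1+e^{j\mu^2}|A\cap S|.$$

By symmetry,

$$\mathbb E\Delta\le je^{j\mu^2}\,\mathbb E\Big[\mathbb 1_{\{1\in S\}}\prod_{\ell=1}^j\lambda_\mu(Z_\ell)\Big].$$

If $1\in S$, then $V_1$ is among the $k$ smallest of $V_1,V_{j+1},\dots,V_L$. This larger event is independent of sensors $2,\dots,j$. Also, $\mathbb E[\lambda_\mu(Z_1)\mid V_1]\le e^{r\mu V_1}$. Let $V_{(k)}$ be the $k$-th smallest of those $L-j+1$ variables. Exchangeability gives

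$$\mathbb E\Delta\le\frac{jk\,e^{j\mu^2}}{L-j+1}\,\mathbb Ee^{r\mu V_{(k)}}.$$

Since $r\sqrt{\log L}\to\infty$, we have $rV_{(k)}\to-\infty$ in probability. Moreover, $rV_{(k)}$ is at most the largest absolute value among any fixed $k$ of the variables. Dominated convergence gives $\mathbb E\Delta=o(1/L)$. Substituting the three estimates into (9) proves (8).

Now fix such an $L$ and take $\nu=1$. The test $\tau_W$ uses the recursion (4) with $M_k$ in place of $\Lambda_k$, zero initial values, and arbitrary weights. All weight terms are nonpositive. An alarm at time $t$ therefore requires

$$\prod_{i=1}^NM_{j_i}(\mathbf X[t-N+i])\ge\gamma$$

for some $N\le t$ and some $m\le j_1\le\dots\le j_N\le n$.

For each $N$ there are at most $(N+1)^{n-m}$ such sequences. The observations are independent over time, so Markov's inequality and (8) give

$$\mathbb P_{1,\mathbf d}(\tau_W=t)\le\gamma^{-\theta}\sum_{N\ge1}(N+1)^{n-m}\beta^N=K\gamma^{-\theta}.$$

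The constant does not depend on $t$, $\gamma$, $\mathbf d$ or the weights. Consequently $\mathbb E_{1,\mathbf d}\tau_W\ge\frac12\lfloor\gamma^\theta/(2K)\rfloor$, which exceeds $\gamma^{1-\varepsilon}$ for large $\gamma$. ∎

### 6.3. Proof of Theorem 4

The lower bounds come from additive statistics that the anomaly cannot avoid increasing.

**Lemma 4.** *Let $Z\sim\mathcal N(0,1)$. Suppose that $\mathbb E\psi(Z)=0$, that $v=\mathbb E\psi(Z)^2>0$, and that $\psi(Z)$ and $\psi(Z+\mu)$ have finite third absolute moments. Suppose also that, for some $\delta>0$, every sequence of selection rules of size $k$ satisfies*

$$\liminf_{L\to\infty}\ \mathbb E\sum_{\ell\in S}\big[\psi(Z_\ell+\mu)-\psi(Z_\ell)\big]\ge k\delta.$$

*Then $\liminf 2LJ_k/k^2\ge\delta^2/v$.*

*Proof.* Put $c=k\delta/v$, $Y=(c/L)\sum_\ell\psi(X_\ell)$ and $F(y)=1+y+y^2/2$. The derivative of $y-\log F(y)$ is $y^2/(2F(y))\in[0,y^2]$. Hence $\log F(y)\ge y-|y|^3/3$. The variational inequality for divergence gives

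$$D(p\|g)\ge\mathbb E_p\log F(Y)-\log\mathbb E_gF(Y)\ge\mathbb E_pY-\tfrac13\mathbb E_p|Y|^3-\frac{c^2v}{2L}.$$

The sum $\sum_\ell\psi(Z_\ell)$ has third absolute moment $O(L^{3/2})$. The anomaly changes it by at most $k\max_\ell|\psi(Z_\ell+\mu)-\psi(Z_\ell)|$, whose third moment is $O(L)$. Thus $\mathbb E_p|Y|^3=O(L^{-3/2})$. It follows that $\liminf LJ_k\ge ck\delta-c^2v/2=k^2\delta^2/(2v)$. ∎

For the upper bounds, let $h$ and $p$ be positive pdfs on $\mathbb R$, and write $h^\mu=h(\cdot-\mu)$. Let $Q(h,p)$ be the law on $\mathbb R^L$ in which one uniformly chosen coordinate is drawn from $h$ and the others are drawn independently from $p$. Define

$$\mathcal D(h,p)=D\big(Q(h^\mu,p)\,\|\,Q(h,p)\big).$$

**Lemma 5.** *We always have $\mathcal D(h,p)\le D(h^\mu\|h)$. If $A=h/p$ and $B=h^\mu/p$ satisfy $\mathbb E_p[A^5+A^{-5}+B^5]\le K$, then*

$$\mathcal D(h,p)\le\frac1{2L}\int\frac{(h^\mu-h)^2}{p}+O(L^{-3/2}),$$

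*where the implied constant depends only on $K$.*

*Proof.* The first bound follows by revealing the chosen coordinate.

For the second, let $\bar A$ and $\bar B$ be the averages of $A$ and $B$ over the coordinates. They are the densities of the two laws relative to $p^{\otimes L}$. Put $G=\bar B-\bar A$. For $x\ge0$ we have $x\log x-x+1\le\frac12(x-1)^2+\frac12|x-1|^3$. Taking expectations under $p^{\otimes L}$,

$$2\mathcal D(h,p)\le\mathbb E\frac{G^2}{\bar A}+\mathbb E\frac{|G|^3}{\bar A^2}\le\mathbb EG^2+\mathbb E\frac{G^2|\bar A-1|}{\bar A}+\mathbb E\frac{|G|^3}{\bar A^2}.$$

The Marcinkiewicz–Zygmund inequality gives $\|G\|_5+\|\bar A-1\|_5=O(L^{-1/2})$. Jensen's inequality gives $\mathbb E\bar A^{-5}\le K$. By Hölder's inequality, the last two terms are $O(L^{-3/2})$. Finally, $\mathbb EG^2=\mathbb E_p(B-A)^2/L$. ∎

*Proof of Theorem 4.* It suffices to prove the upper bounds for $k=1$. Indeed, the anomaly can split the network into $k$ groups of $\lfloor L/k\rfloor$ sensors and act independently on each group. The $k$ divergences add, which produces the factor $k^2$.

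For $k=1$ we use the following selection rule. Each sensor independently receives a continuously distributed score $\zeta_\ell$, which is a possibly randomized function of $V_\ell$. The sensor with the lowest score is occupied. Let $h_s$ and $p_s$ be the pdfs of $Z_\ell$ given $\zeta_\ell=s$ and given $\zeta_\ell>s$, respectively.

Given that $\zeta_*=\min_\ell\zeta_\ell$ equals $s$, the noise has law $Q(h_s,p_s)$ and the observation has law $Q(h_s^\mu,p_s)$. By joint convexity of divergence,

$$J_1(r)\le\mathbb E\,\mathcal D(h_{\zeta_*},p_{\zeta_*}).\tag{10}$$

*i) Lower bound.* Take $\psi=\lambda_{\mu-a}-\lambda_{-a}$, for which $v=C(a)$. We have $\lambda_c(z+\mu)=e^{c\mu}\lambda_c(z)$ and $\mathbb E[\lambda_c(Z)\mid V]=e^{crV-c^2r^2/2}$. Therefore

$$\mathbb E[\psi(Z+\mu)-\psi(Z)\mid V]\ge e^{-\mu^2r^2/2}H(rV),$$

where

$$H(y)=(e^{(\mu-a)\mu}-1)e^{(\mu-a)y}+(1-e^{-a\mu})e^{-ay}.$$

The function $H$ is positive and convex, with $H(-a)=C(a)$. Since $a\le\mu/2$,

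$$H'(-a)=(\mu-a)\big(e^{(\mu-a)^2}-e^{-a(\mu-a)}\big)-a\big(e^{a^2}-e^{-a(\mu-a)}\big)\ge0.$$

If $a=\mu/2$, this derivative is zero, so $H\ge C(a)$ everywhere. Otherwise $a=\alpha$, we have $H\ge C(a)$ on $[-a,\infty)$, and $\min_\ell rV_\ell\to-a$ in probability. In both cases, $\liminf\mathbb E\min_\ell H(rV_\ell)\ge C(a)$. Since $S$ and $\mathbf Z$ are conditionally independent given $\mathbf V$, Lemma 4 applies with $\delta=C(a)$.

*i) Upper bound.* If $\alpha>\mu/2$, monotonicity in $r$ lets us replace $r_L$ by $\mu/\sqrt{8\log L}$. We may thus assume that $\alpha=a$.

Take $\zeta_\ell=V_\ell$. Then $h_s$ is the $\mathcal N(rs,1-r^2)$ pdf, and

$$p_s(z)=\varphi(z)\,\frac{\Phi\big((rz-s)/\sqrt{1-r^2}\big)}{\Phi(-s)}.$$

The minimum $\zeta_*$ lies outside $I=[-\sqrt{6\log L},0]$ with probability at most $L^{-2}+2^{-L}$. Since $D(h_s^\mu\|h_s)=\mu^2/(2(1-r^2))$, that event contributes $o(1/L)$ to (10).

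For $s\in I$, the product $rs$ is bounded. Using $\Phi(-x)\ge K^{-1}e^{-x^2}$ for $x\ge0$, we obtain

$$\Big|\log\frac{h_s}{\varphi}\Big|+\Big|\log\frac{h_s^\mu}{\varphi}\Big|+\Big|\log\frac{p_s}{\varphi}\Big|\le K(1+|z|+r^2z^2).\tag{11}$$

Because $r\to0$, the moment condition of Lemma 5 holds uniformly in $s\in I$ for large $L$.

Now $\zeta_*/\sqrt{2\log L}\to-1$ in probability. Along any sequence $s\sim-\sqrt{2\log L}$, we have the pointwise limits $h_s\to\lambda_{-a}\varphi$, $h_s^\mu\to\lambda_{\mu-a}\varphi$ and $p_s\to\varphi$. The bound (11) justifies dominated convergence, so (10) and Lemma 5 give

$$\limsup 2LJ_1(r_L)\le\int(\lambda_{\mu-a}-\lambda_{-a})^2\varphi=C(a).$$

*ii) Lower bound.* Take $\psi(z)=z-\mathbb E[Z\mid Z\equiv z\bmod\mu]$. The subtracted term is continuous and periodic, hence bounded. Also $\psi(z+\mu)=\psi(z)+\mu$ for all $z$. Lemma 4 applies with $\delta=\mu$ and $v=\sigma^2$.

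*ii) Upper bound.* For this $\psi$, we have $\sum_{j\in\mathbb Z}(\psi\varphi)(z+j\mu)=0$. Define

$$h(z)=\frac\mu{\sigma^2}\sum_{j\ge1}(\psi\varphi)(z+j\mu)=-\frac\mu{\sigma^2}\sum_{j\le0}(\psi\varphi)(z+j\mu).$$

The first expression is positive when $\psi(z)\ge0$, and the second is positive when $\psi(z)<0$. Using the first for $z\ge0$ and the second for $z<0$ shows that $h(z)\le K(1+|z|)\varphi(z)$.

By telescoping, $h^\mu-h=(\mu/\sigma^2)\psi\varphi$. Multiplying by $z$ and integrating gives $\mu\int h=(\mu/\sigma^2)\mathbb E[Z\psi(Z)]=\mu$. So $h$ is a pdf, and

$$\int\frac{(h^\mu-h)^2}{\varphi}=\frac{\mu^2}{\sigma^2}.\tag{12}$$

Fix $R>1$, and let $w_R$ be $h/\varphi$ clipped to $[1/R,R]$. Put $\omega=w_R/(2R)$. Given $Z_\ell=z$, draw the score $\zeta_\ell$ from the pdf

$$s\mapsto2(1-s)\omega(z)+2s(1-\omega(z)),\qquad 0\le s\le1.$$

This pdf lies between $R^{-2}$ and $2$. Hence $h_s/\varphi$ and $p_s/\varphi$ are bounded above and away from zero, uniformly in $s\in[0,1)$. Lemma 5 therefore applies uniformly in $s$.

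We have $\zeta_*\to0$ in probability. As $s\to0$, $p_s\to\varphi$ and $h_s\to f_R:=w_R\varphi/\int w_R\varphi$. By (10) and dominated convergence,

$$\limsup 2LJ_1(1)\le\int\frac{(f_R^\mu-f_R)^2}{\varphi}.$$

Since $w_R(z)\le K(1+|z|)$ uniformly in $R$, the right side converges to (12) as $R\to\infty$. ∎

### 6.4. The estimates used in Section 5

*Order of $\sigma^2$.* Take $\mu\ge2$. Predicting $Z$ by its residue in $[-\mu/2,\mu/2)$ gives

$$\sigma^2\le4\,\mathbb E\big[Z^2\mathbb 1_{\{|Z|\ge\mu/2\}}\big]\le K\mu e^{-\mu^2/8}.$$

Conversely, let $\psi$ be as in part ii) above and take $z\in[\mu/2,\mu/2+1/\mu]$. Then $\psi(z)^2+\psi(z-\mu)^2\ge\mu^2/2$, and both $\varphi(z)$ and $\varphi(z-\mu)$ are at least $K^{-1}e^{-\mu^2/8}$. Integrating over these $z$ gives $\sigma^2\ge K^{-1}\mu e^{-\mu^2/8}$.

*Proof of (6).* By Lemma 2, $J_k(1)$ is the divergence between the laws of the cosets of $\mathbf Z+\mu\mathbf 1_{[k]}$ and $\mathbf Z$. Let $\mathcal H$ be the hyperplane of vectors with sum zero, and let $\Pi$ be the orthogonal projection onto it. A coset is specified by the coordinate sum and by a point of the torus $\mathcal H/\mu(\mathcal H\cap\mathbb Z^L)$. These two components are independent under both laws. The sum contributes $k^2\mu^2/(2L)$ to the divergence.

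Let $\vartheta$ be the pre-change density of the torus component relative to the uniform law. Its Fourier coefficients are $e^{-2\pi^2|\mathbf w|^2/\mu^2}$, indexed by $\mathbf w\in\Pi\mathbb Z^L$. The post-change density $\vartheta'$ is the translate of $\vartheta$ by $\mu\Pi\mathbf 1_{[k]}$. This translation rotates the coefficient at $\mathbf w=\Pi\mathbf 1_{\{1\}}$ by an angle of magnitude $2\pi(1-k/L)$. So $\vartheta'\ne\vartheta$ for $1\le k<L$, which gives the strict inequality.

Each $\mathbf w\in\Pi\mathbb Z^L$ can be written as $\Pi\mathbf j$, where $\mathbf j$ is an integer vector having $0$ as a median of its entries. A mean and a median differ by at most one standard deviation, so $|\mathbf j|^2\le2|\mathbf w|^2$. Summing the Fourier coefficients now gives $|\vartheta-1|\le E_1$, and Parseval's identity gives $\int(\vartheta'-\vartheta)^2\le4E_2$. Hence, if $E_1<1$,

$$D(\vartheta'\|\vartheta)\le\int\frac{(\vartheta'-\vartheta)^2}{\vartheta}\le\frac{4E_2}{1-E_1}.\qquad∎$$
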